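\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\Large A Short Proof of Asymptotic Normality for Simultaneous Rank Tests Based on Pairwise Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranking aligned observations two samples at a time carries the Steel--Dwass comparisons over to the analysis of covariance. Mansouri and Zhang deduced the joint normal limit of the resulting statistics from earlier linearity and projection theorems. We give a short proof that assumes no result on rank statistics and nothing deeper than Lindeberg's central limit theorem. The effect of alignment is handled by a first-order differential inequality, Taylor's formula and the rearrangement inequality. No likelihood ratio or dispersion function is needed. The errors need only have finite Fisher information, and any root-$N$ consistent estimator may be used for alignment. The score function may be any difference of two nondecreasing square integrable functions. Examples show that square integrability alone is not enough, and that the pooled scale estimate can fail when only some of the hypotheses are true.
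\end{abstract}

\noindent\textbf{Key Words}: Aligned ranks; Asymptotic linearity; Contiguity; Multiple comparisons.

\section{Introduction}

Rank tests allow several treatments to be compared without specifying the distribution of the errors. Simultaneous tests in which each pair of samples is ranked separately go back to Steel \cite{steel} and Dwass \cite{dwass}. Mansouri and Zhang \cite{mz} adapted them to models with covariates by ranking residuals. Their main result, Theorem 2 of \cite{mz}, is that the pairwise statistics have a joint normal limit under the global null hypothesis.

The difficulty is that the residuals depend on an estimate computed from the same data, while ranks are discontinuous functions of that estimate. In \cite{mz} this is dealt with by quoting results of Chiang and Puri \cite{chiang} and Mansouri \cite{m99,m15}. The joint limit is then obtained from a projection theorem of H\'ajek \cite{hajek68} and a calculation of covariances by cases.

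Underlying such results is the uniform asymptotic linearity of rank statistics, due to Jure\v{c}kov\'a \cite{jur69,jur71} and, under weaker conditions on the design, to Heiler and Willers \cite{heiler}. The simplest earlier route to it that we know is the one in \cite{heiler} and in the appendix of Hettmansperger and McKean \cite{hm}; see also Section 3 of Jure\v{c}kov\'a, Koul, Navr\'atil and Picek \cite{jknp}. It starts from H\'ajek's approximation of a rank statistic by a sum of independent variables, and has three further stages. First, shifted samples are shown to be contiguous to unshifted ones, by an expansion of the log-likelihood ratio and Le Cam's lemmas or by a criterion involving Hellinger distances. Second, the effect of a fixed shift is computed through an auxiliary family of rank statistics with bounded scores. Third, uniformity is obtained by passing to the convex dispersion function of Jaeckel \cite{jaeckel} and applying convergence theorems for convex functions and their gradients.

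The aim of this article is a complete proof of the theorem of \cite{mz}, linearity included, in which each of these three stages is replaced by a few lines of calculus. For the first, we differentiate the probability of an event along the shift and solve a linear differential inequality. For the second, we compare the rank scores directly with a smooth function of the observations, to which Taylor's formula applies. For the third, one deterministic inequality bounds the remainder on a ball by its values at finitely many points. Orthonormal coordinates then give the numerator and the scale estimate from a single expansion, and the correlation matrix appears as a Gram matrix.

The conclusions of our two lemmas are classical, as is the plan of passing from no shift to fixed shifts to random shifts. What is offered here is the shorter argument. The mean square approximation of the scores and the use of exchangeability are H\'ajek's; see H\'ajek and \v{S}id\'ak \cite[Chapter V]{hs} and van der Vaart \cite[Chapter 13]{vdv}. The idea of controlling translates of a measure by the tails of its logarithmic derivative comes from Skorokhod's quasi-invariance theorem, for which see Scheutzow and von Weizs\"acker \cite{sw}. Our Lemma \ref{shift} is an asymptotic version of it. The monotonicity behind the third stage is that of \cite{jaeckel} and \cite{heiler}, used directly in the manner of Minty \cite{minty}.

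Section 2 defines the statistics and Section 3 states the limit theorems. Section 4 gives two examples that explain how the hypotheses of \cite{mz} have to be read, and Section 5 is a summary. The proofs of the theorems are in the Appendix.

\section{Problem Formulation and Pairwise Statistics}

Consider the model
\begin{equation}\label{model}
Y_{ij}=\mu_i+x_{ij}\tp\beta+\eps_{ij},\qquad i=1,\dots,g;\quad j=1,\dots,n_i,
\end{equation}
with independent errors having a common distribution function $F$. The covariates $x_{ij}\in\mathbb R^p$ are nonrandom and may depend on $N=\sum_i n_i$. The numbers $g$ and $p$ are fixed, and limits are taken as $N\to\infty$. The hypotheses of interest are $H_{0,ii'}:\mu_i=\mu_{i'}$ for $i<i'$, and their intersection is denoted by $H_0$.

Let $X_i$ be the matrix with rows $x_{ij}\tp$. For a pair $i<i'$ put $m=n_i+n_{i'}$. As in \cite{mz}, the covariates are centered within the pair: $X_{1,ii'}$ is obtained by stacking $X_i$ on $X_{i'}$ and subtracting the column means. Put
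\[
x_{0,ii'}=m^{-1}(n_{i'}\one_{n_i}\tp,\,-n_i\one_{n_{i'}}\tp)\tp,
\qquad X_{ii'}=[x_{0,ii'},\,X_{1,ii'}].
\]
Let $H_{ii'}$ and $\Pi_{ii'}$ be the orthogonal projections onto the column spaces of $X_{1,ii'}$ and $X_{ii'}$, respectively. Define
\begin{equation}\label{c}
c_{ii'}=(I-H_{ii'})x_{0,ii'}=(c_{i,ii'}\tp,\,c_{i',ii'}\tp)\tp,
\end{equation}
where the two blocks correspond to the two samples.

A function $\phi$ on $(0,1)$ generates the scores $a(k)=\phi\{k/(m+1)\}$, $k=1,\dots,m$. Write $\bar a$ for their mean, and let $\bar\phi=\int_0^1\phi$ and $\sigma_\phi^2=\int_0^1(\phi-\bar\phi)^2$. Given an estimator $\hat\beta$, rank the $m$ aligned observations $Y_{sj}-x_{sj}\tp\hat\beta$, $s\in\{i,i'\}$, breaking any ties by order of appearance. If the ranks are $R_1,\dots,R_m$, let $\hat a_{ii'}$ be the vector with entries $a(R_j)-\bar a$. The two-sample and pooled scale estimates are
\begin{equation}\label{scale}
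\hat\sigma_{\phi,ii'}^2=\frac{\|(I-\Pi_{ii'})\hat a_{ii'}\|^2}{n_i+n_{i'}-p-2},
\qquad
\hat\sigma_{\phi,w}^2=\sum_{i<i'}w_{ii'}\hat\sigma_{\phi,ii'}^2,
\end{equation}
with weights $w_{ii'}$ proportional to $n_i+n_{i'}-p-2$ and summing to one. The statistics of \cite{mz} are
\begin{equation}\label{T}
T_{ii'}=\frac{c_{ii'}\tp\hat a_{ii'}}{\hat\sigma_{\phi,w}\,\|c_{ii'}\|},\qquad 1\le i<i'\le g.
\end{equation}
When group $g$ is a control, one uses $T^*_{ig}$, $i<g$, defined in the same way but with the scale pooled only over the pairs that contain $g$. One-way layouts are the case $p=0$.

\section{Asymptotic Distribution of the Test Statistics}

We assume that $F$ has an absolutely continuous density $f$, that each $X_{ii'}$ has full column rank, and that
\begin{gather}
I(F)=\int (f'/f)^2\,dF<\infty,\label{fisher}\\
N^{-1}X_i\tp X_i=O(1)\quad\text{for each } i,\label{design}\\
\max_j\,(\Pi_{ii'})_{jj}\to0\quad\text{for each } i<i',\label{noether}\\
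\sqrt N\,\|\hat\beta-\beta\|=O_p(1).\label{rootn}
\end{gather}
These conditions follow from those of \cite{mz}, where in addition $n_i/N$ converges and $N^{-1}X_i\tp X_i$ has a positive definite limit. For the scores we assume $\sigma_\phi>0$ and
\begin{equation}\label{phi}
\phi=\phi_1-\phi_2,\quad\text{with $\phi_1,\phi_2$ nondecreasing and square integrable.}
\end{equation}
Only square integrability is written out in \cite{mz}, but under that condition alone the theorems are false (Section 4.1). The proof in \cite{mz} differentiates $\phi$ and relies on the theory of \cite{hajek68}, in which the score functions satisfy \eqref{phi} and are also absolutely continuous. Condition \eqref{phi} is the wider standard class of Dupa\v{c} and H\'ajek \cite{dupac}. It includes the Wilcoxon, normal and median scores.

\begin{theorem}\label{marginal}
Assume \eqref{fisher}--\eqref{phi}. Suppose that $\mu_i=\mu_{i'}$ and that all other differences between effects are $O(N^{-1/2})$, as is the case under $H_0$. Then $T_{ii'}\xrightarrow{D}N(0,1)$. If $\hat\sigma_{\phi,w}$ is replaced by $\hat\sigma_{\phi,ii'}$ in \eqref{T}, the other effects may be arbitrary.
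\end{theorem}

\begin{theorem}\label{joint}
Assume \eqref{fisher}--\eqref{phi}. Under $H_0$, the vector $\mathbf T=(T_{ii'})_{i<i'}$ converges in distribution to $N(0,C)$, where $C$ has entries
\begin{equation}\label{rho}
\rho_{ii',rr'}=\lim_{N\to\infty}\ \sum_{s\in\{i,i'\}\cap\{r,r'\}}
\frac{c_{s,ii'}\tp c_{s,rr'}}{\|c_{ii'}\|\,\|c_{rr'}\|}.
\end{equation}
\end{theorem}

Formula \eqref{rho} collects the six cases listed in Theorem 2 of \cite{mz}. It gives one for identical pairs and zero for disjoint pairs. As there, the limits are understood to exist; otherwise the conclusion holds along every subsequence on which they do.

\begin{cor}\label{control}
Under the conditions of Theorem \ref{joint}, the vector $(T^*_{1g},\dots,T^*_{g-1,g})\tp$ converges in distribution to $N(0,C^*)$, where $C^*=(\rho_{ig,rg})_{i,r<g}$.
\end{cor}

\section{Examples}

The examples concern the scope of the theorems and are not used in their proofs.

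\subsection{The Score Function}

A sum of sufficiently narrow bumps gives a smooth square integrable $\phi$ on $(0,1)$ such that $0\le\phi(u)\le e^{1/u}$, with equality at $u=1/2,1/3,\dots$. Then $a(1)=e^{m+1}$, while $a(k)\le e^{(m+1)/2}$ for $k\ge2$. Hence $\hat a_{12}/a(1)$ is a centered coordinate vector, up to an exponentially small error.

Take $g=2$, $n_1=n_2$ and $X_1=X_2$, with \eqref{fisher}--\eqref{rootn} in force. The entries of $c_{12}/\|c_{12}\|$ are $\pm m^{-1/2}$, so $|c_{12}\tp\hat a_{12}|/\|c_{12}\|\sim a(1)m^{-1/2}$. By \eqref{noether}, also $\hat\sigma_{\phi,w}\sim a(1)m^{-1/2}$. Thus $|T_{12}|\to1$, and some condition beyond square integrability is needed for a normal limit.

\subsection{The Pooled Scale Estimate}

Take three samples of equal size, no covariates, $\phi(u)=u$, and $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $\mu_1=\mu_2=0$ and $\mu_3=3$. In the pairs $(1,3)$ and $(2,3)$ the third sample receives the upper half of the ranks, so $\hat\sigma^2_{\phi,13}$ and $\hat\sigma^2_{\phi,23}$ tend to $1/48$. The proof of Theorem \ref{marginal} gives $\hat\sigma^2_{\phi,12}\xrightarrow{P}1/12$. Therefore $\hat\sigma^2_{\phi,w}\xrightarrow{P}1/24$ and $T_{12}\xrightarrow{D}N(0,2)$.

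So Theorem 1 of \cite{mz} cannot be read as allowing arbitrary effects outside the pair. The strong control of the familywise error rate stated there as a corollary also fails for the pooled estimate. Indeed, by Bonferroni's inequality the two-sided $5\%$ critical value is eventually below $2.4$, whereas $P(|T_{12}|>2.4)$ has a limit greater than $0.08$.

\section{Concluding Remarks and Summary}

Under $H_0$, each pairwise statistic is asymptotically a linear form in the same independent variables $\phi\{F(\eps_{ij})\}$. Alignment has no first-order effect because $c_{ii'}$ is orthogonal to the covariates. The central limit theorem serves twice in the proof: it shows that a small shift preserves negligible events, and it gives the limit of the linear forms. The same expansion that identifies these forms shows that the scale estimates are consistent.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
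\section*{Appendix}

We use Lindeberg's theorem in the following form. Let $Z_1,Z_2,\dots$ be independent and identically distributed with mean zero and finite variance $\tau^2$. If nonrandom vectors $d=d_N$ satisfy $\max_j|d_j|\to0$ and $\|d\|\to\kappa<\infty$, then
\begin{equation}\label{clt}
\textstyle\sum_j d_jZ_j\xrightarrow{D}N(0,\kappa^2\tau^2).
\end{equation}

Fix a pair $i<i'$ and write $\eps=(\eps_1,\dots,\eps_m)\tp$ for its errors. Let the columns of $Q$ be an orthonormal basis of the column space of $X_{ii'}$, and let $q_j\tp$ be the rows of $Q$. Since $QQ\tp=\Pi_{ii'}$, centering and \eqref{noether} give
\begin{equation}\label{Q}
Q\tp Q=I_{p+1},\qquad Q\tp\one=0,\qquad h:=\max_j\|q_j\|\to0 .
\end{equation}
In particular $m\ge(p+1)/h^2\to\infty$.

Put $\ell=-f'/f$ where $f>0$, and $\ell=0$ elsewhere. Every zero of $f$ is a minimum, so $f'=-\ell f$ almost everywhere. By \eqref{fisher}, $E\ell(\eps_1)^2=I(F)<\infty$. Hence $f'$ is integrable and $E\ell(\eps_1)=-\int f'=0$.

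\begin{lemma}\label{shift}
Fix $t\in\mathbb R^{p+1}$. If Borel sets $B=B_N\subset\mathbb R^m$ satisfy $P(\eps\in B)\to0$, then $P(\eps+Qt\in B)\to0$.
\end{lemma}

\noindent\textit{Proof}. Let $d=Qt$, so that $\|d\|=\|t\|$ and $\max_j|d_j|\le h\|t\|$. Put
\[
\theta(s)=P(\eps+sd\in B)=\int_B\prod_jf(y_j-sd_j)\,dy,
\qquad L=\sum_jd_j\ell(\eps_j).
\]
The integrand is absolutely continuous in $s$, and $E|L|<\infty$. By the product rule and Fubini's theorem, $\theta$ is absolutely continuous and, for almost all $s$ and every $M>0$,
\[
\theta'(s)=E\big[L\,1\{\eps+sd\in B\}\big]\le M\theta(s)+E(L-M)_+ .
\]
Multiplying by $e^{-Ms}$ and integrating over $[0,1]$ gives
\begin{equation}\label{gronwall}
\theta(1)\le e^M\{\theta(0)+E(L-M)_+\}.
\end{equation}
By \eqref{clt}, $L\xrightarrow{D}Z\sim N(0,I(F)\|t\|^2)$. As $EL^2$ is bounded, $E(L-M)_+\to E(Z-M)_+$. Since $\theta(0)\to0$ and $x_+\le e^{2x}$,
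\[
\limsup_N\theta(1)\le e^ME(Z-M)_+\le e^{-M}Ee^{2Z}.
\]
Let $M\to\infty$. \done

For $y\in\mathbb R^m$, let $A(y)$ be the vector whose $j$-th entry $A_j(y)$ is the score of the rank of $y_j$. Let $\xi$ have entries $\xi_j=\phi\{F(\eps_j)\}$, and put $\gamma=E\xi_1\ell(\eps_1)$.

\begin{lemma}\label{linear}
We have
\begin{equation}\label{L2}
E\{A_1(\eps)-\xi_1\}^2\to0 .
\end{equation}
Moreover, for any random vectors $\hat t=O_p(1)$, which may depend on $\eps$,
\begin{equation}\label{lin}
Q\tp A(\eps+Q\hat t)=Q\tp\xi+\gamma\hat t+o_p(1).
\end{equation}
\end{lemma}

\noindent\textit{Proof}. Since $A$, $\xi$ and $\gamma$ are linear in $\phi$, we may assume that $\phi$ is nondecreasing.

\smallskip
\textit{No shift.} To prove \eqref{L2} we may take the errors from one infinite sequence. By the strong law, the rank of $\eps_1$ divided by $m+1$ tends almost surely to the uniform variable $F(\eps_1)$. As $\phi$ has only countably many jumps, $A_1=A_1(\eps)\to\xi_1$ almost surely. Next, $a(k)^2\le\phi^2$ on the interval of length $1/(m+1)$ to the right of $k/(m+1)$ if $a(k)\ge0$, and on the one to its left otherwise. These intervals do not overlap, so $EA_1^2=m^{-1}\sum_ka(k)^2\le(1+m^{-1})E\xi_1^2$. Now \eqref{L2} follows by applying Fatou's lemma to the last term of
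\[
E(A_1-\xi_1)^2=2EA_1^2+2E\xi_1^2-E(A_1+\xi_1)^2 .
\]

\smallskip
\textit{A fixed shift.} Choose smooth compactly supported functions $\psi=\psi_N$ on $\mathbb R$ with
\begin{equation}\label{psi}
E\{\psi(\eps_1)-\xi_1\}^2\to0,\qquad h\,(\|\psi'\|_\infty+\|\psi''\|_\infty)\to0 .
\end{equation}
This is possible because such functions are dense in $L^2(F)$ and $h\to0$: run through any approximating sequence slowly enough. Let $\psi$ act on vectors coordinatewise, and put $W(y)=Q\tp\{A(y)-\psi(y)\}$. Fix $t$ and let $d=Qt$. The remainder $\Delta(t)=Q\tp A(\eps+Qt)-Q\tp\xi-\gamma t$ splits as
\begin{equation}\label{split}
\Delta(t)=W(\eps+d)+Q\tp\{\psi(\eps)-\xi\}
+\big[Q\tp\{\psi(\eps+d)-\psi(\eps)\}-\gamma t\big].
\end{equation}
If a random vector $v$ has exchangeable square integrable entries, then $Evv\tp=(Ev_1^2-Ev_1v_2)I+(Ev_1v_2)\one\one\tp$, and so by \eqref{Q}
\begin{equation}\label{exch}
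E\|Q\tp v\|^2\le2(p+1)Ev_1^2 .
\end{equation}
Almost surely $\eps$ has no ties, so this applies to $A(\eps)-\psi(\eps)$ as well as to $\psi(\eps)-\xi$. By \eqref{L2} and \eqref{psi}, both $W(\eps)$ and the second term of \eqref{split} are $o_p(1)$. Lemma \ref{shift}, with $B=\{y:\|W(y)\|>\eta\}$ for each $\eta>0$, then shows that the first term is $o_p(1)$.

For the third term, Taylor's formula gives
\[
\Big\|Q\tp\{\psi(\eps+d)-\psi(\eps)\}-\sum_jq_jd_j\psi'(\eps_j)\Big\|
\le h\|\psi''\|_\infty\|t\|^2\to0 .
\]
Each coordinate of the sum has variance at most $h^2\|\psi'\|_\infty^2\|t\|^2\to0$. Since $\sum_jq_jd_j=t$, integration by parts shows that its mean is $t\,E\psi(\eps_1)\ell(\eps_1)$. This tends to $\gamma t$ by \eqref{psi} and the Cauchy--Schwarz inequality. Hence $\Delta(t)=o_p(1)$ for each fixed $t$.

\smallskip
\textit{A random shift.} The scores are nondecreasing, so the rearrangement inequality gives $y\tp A(y)\ge y\tp A(z)$ for all $y,z$. Adding the same inequality with $y$ and $z$ exchanged gives $(y-z)\tp\{A(y)-A(z)\}\ge0$. For $y=\eps+Qu$ and $z=\eps+Qt$ this reads
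\begin{equation}\label{mono}
(u-t)\tp\Delta(t)\le(u-t)\tp\Delta(u)+\gamma\|u-t\|^2 .
\end{equation}
Fix $K,\delta>0$ and a finite $\delta$-net $\mathcal U$ of the ball $\{\|u\|\le K+2\delta\}$ in $\mathbb R^{p+1}$. If $\|t\|\le K$ and $\Delta(t)\ne0$, take $u\in\mathcal U$ within $\delta$ of $t+2\delta\Delta(t)/\|\Delta(t)\|$. Then $\|u-t\|\le3\delta$, and the left side of \eqref{mono} is at least $\delta\|\Delta(t)\|$. Therefore
\[
\sup_{\|t\|\le K}\|\Delta(t)\|\le3\max_{u\in\mathcal U}\|\Delta(u)\|+9|\gamma|\delta
=o_p(1)+9|\gamma|\delta .
\]
As $\delta$ and $K$ are arbitrary, $\Delta(\hat t)=o_p(1)$, which is \eqref{lin}. \done

\noindent\textit{Proof of Theorem \ref{marginal}}. Consider first any pair with $\mu_i-\mu_{i'}=O(N^{-1/2})$. Up to a multiple of $\one$, which does not affect ranks, its vector of aligned observations is $\eps+Q\hat t$, where
\[
Q\hat t=x_{0,ii'}(\mu_i-\mu_{i'})-X_{1,ii'}(\hat\beta-\beta).
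\]
Centering does not increase norms, so the columns of $X_{ii'}$ have norm $O(\sqrt N)$ by \eqref{design}. With \eqref{rootn} this gives $\hat t=O_p(1)$. By Lemma \ref{linear} and $Q\tp\one=0$,
\begin{equation}\label{main}
Q\tp\hat a_{ii'}=Q\tp\xi+\gamma\hat t+o_p(1).
\end{equation}
The right side is $O_p(1)$ by \eqref{exch}. Also $\|\hat a_{ii'}\|^2=\sum_k\{a(k)-\bar a\}^2=m\operatorname{Var}A_1(\eps)$, and $\operatorname{Var}A_1(\eps)\to\sigma_\phi^2$ by \eqref{L2}. Hence
\begin{equation}\label{cons}
\hat\sigma^2_{\phi,ii'}=\frac{\|\hat a_{ii'}\|^2-\|Q\tp\hat a_{ii'}\|^2}{m-p-2}\xrightarrow{P}\sigma_\phi^2 .
\end{equation}
If all differences are $O(N^{-1/2})$, the weighted mean $\hat\sigma^2_{\phi,w}$ has the same limit.

Now let $\mu_i=\mu_{i'}$ and put $b=b_{ii'}=c_{ii'}/\|c_{ii'}\|$. By \eqref{c}, $b=QQ\tp b$ and $b\tp X_{1,ii'}=0$. It follows that $b\tp\one=0$, $\max_j|b_j|\le h$ and $b\tp Q\hat t=0$. Multiplying \eqref{main} by the unit row vector $b\tp Q$ gives
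\begin{equation}\label{rep}
b_{ii'}\tp\hat a_{ii'}=b_{ii'}\tp(\xi-\bar\phi\one)+o_p(1).
\end{equation}
By \eqref{clt} this converges in distribution to $N(0,\sigma_\phi^2)$. Both assertions follow from \eqref{cons} and Slutsky's theorem. \done

\noindent\textit{Proof of Theorem \ref{joint} and Corollary \ref{control}}. Extend each $b_{ii'}$ to $\mathbb R^N$ by zeros outside its two samples, and let $G$ be the matrix with these columns. The entries of $G$ tend to zero uniformly. The entries of $G\tp G$ are the sums in \eqref{rho}, so $G\tp G\to C$. With $\xi$ now formed from all $N$ errors, \eqref{cons} and \eqref{rep} give
\[
\mathbf T=\sigma_\phi^{-1}G\tp(\xi-\bar\phi\one)+o_p(1).
\]
For each fixed vector $z$, \eqref{clt} with $d=Gz$ shows that $z\tp\mathbf T\xrightarrow{D}N(0,z\tp Cz)$. The theorem follows by the Cram\'er--Wold device. By \eqref{cons}, $T^*_{ig}=T_{ig}+o_p(1)$, which gives the corollary. \done

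\begin{thebibliography}{99}

\bibitem{chiang} Chiang, C.-Y. and Puri, M. L. (1984). Rank procedures for testing subhypotheses in linear regression. \textit{Ann. Inst. Statist. Math.} 36, 35--50.

\bibitem{dupac} Dupa\v{c}, V. and H\'ajek, J. (1969). Asymptotic normality of simple linear rank statistics under alternatives II. \textit{Ann. Math. Statist.} 40, 1992--2017.

\bibitem{dwass} Dwass, M. (1960). Some $k$-sample rank-order tests. In \textit{Contributions to Probability and Statistics}, Stanford University Press, 198--202.

\bibitem{hajek68} H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. \textit{Ann. Math. Statist.} 39, 325--346.

\bibitem{hs} H\'ajek, J. and \v{S}id\'ak, Z. (1967). \textit{Theory of Rank Tests}. Academia, Prague.

\bibitem{heiler} Heiler, S. and Willers, R. (1988). Asymptotic normality of R-estimates in the linear model. \textit{Statistics} 19, 173--184.

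\bibitem{hm} Hettmansperger, T. P. and McKean, J. W. (2011). \textit{Robust Nonparametric Statistical Methods}, 2nd ed. CRC Press.

\bibitem{jaeckel} Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \textit{Ann. Math. Statist.} 43, 1449--1458.

\bibitem{jur69} Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. \textit{Ann. Math. Statist.} 40, 1889--1900.

\bibitem{jur71} Jure\v{c}kov\'a, J. (1971). Nonparametric estimate of regression coefficients. \textit{Ann. Math. Statist.} 42, 1328--1338.

\bibitem{jknp} Jure\v{c}kov\'a, J., Koul, H. L., Navr\'atil, R. and Picek, J. (2016). Behavior of R-estimators under measurement errors. \textit{Bernoulli} 22, 1093--1112.

\bibitem{m99} Mansouri, H. (1999). Aligned rank transform tests in linear models. \textit{J. Statist. Plann. Inference} 79, 141--155.

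\bibitem{m15} Mansouri, H. (2015). Simultaneous inference based on rank statistics in linear models. \textit{J. Stat. Comput. Simul.} 85, 660--674.

\bibitem{mz} Mansouri, H. and Zhang, F. (2018). Simultaneous rank tests in analysis of covariance based on pairwise ranking. arXiv:1802.03884.

\bibitem{minty} Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \textit{Duke Math. J.} 29, 341--346.

\bibitem{sw} Scheutzow, M. and von Weizs\"acker, H. (1998). Which moments of a logarithmic derivative imply quasiinvariance? \textit{Doc. Math.} 3, 261--272.

\bibitem{steel} Steel, R. G. D. (1960). A rank sum test for comparing all pairs of treatments. \textit{Technometrics} 2, 197--207.

\bibitem{vdv} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
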